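# Finding the Best Adjustment Formula Without Trying Them All

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can offer exponentially many adjustment formulas for one effect. Malek and Chiappa treat each formula as a bandit arm and search for the lowest cost-adjusted asymptotic variance, sampling every arm along the way. We ask how many formulas have to be sampled at all. Consider any causal DAG, possibly with hidden variables, that has $n$ measurable covariates. We prove that at most $4n+2$ of its minimum-size adjustment sets determine the data distributions of all the others, stably and with no parametric or positivity assumption. If each unit can be measured on $r$ covariates beyond the minimum, then $\Theta(n^{r+1})$ formulas are necessary and sufficient in the worst case, for every fixed $r$. For a finite model class and small $\delta$, the worst-case number of observations needed to find an $\epsilon$-optimal formula with probability $1-\delta$ is $\Theta(n^{r+2}\epsilon^{-2}\log(1/\delta))$.

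## 1 Introduction

An observational study of the effect of a treatment $X$ on an outcome $Y$ must decide which covariates to record. Many covariate sets may remove confounding, and they differ in price and in the precision of the resulting estimate. The budget needed to reach a given precision is proportional to the cost per unit times the asymptotic variance.

The graph alone does not say which set minimizes this product. Graphical criteria order some sets by variance [7, 15, 18] and characterize when one set is always best [10, 16]. With costs, an optimal set exists among the cheapest ones, but not under a general budget [17]. Malek and Chiappa [12] therefore learn the best formula from data. In their protocol, choosing a formula reveals $X$, $Y$ and that formula's covariates for one new unit. Their algorithms sample all $K$ formulas, and their sample complexity is a sum over the formulas. Related work divides a budget among measurement regimes in order to estimate the effect itself [6, 13].

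Now $K$ can be very large. The benchmark graph of [12] has parallel paths $X\leftarrow V_i\to Z_i\to Y$, each of which can be blocked in two places, so $M$ paths give $2^M$ formulas. All these arms are marginals of one distribution. This suggests a question: *can formulas that are never sampled be ranked using the ones that are?*

Inferring unseen marginals from a causal model is the causal marginal problem [5, 8]. It is well understood when every variable is observed together with its parents. Those marginals determine the joint law, and Daskalakis and Pan [4] show that the squared Hellinger distance is subadditive over them. Covering arguments for interventions [1] rest on a similar localization. These tools do not apply here. None of the $2^M$ formulas above records $Z_i$ together with its parent $V_i$, and all of them together do not identify the joint law.

We nevertheless answer the question positively, with three results.

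1. In Section 3 we construct, from the graph alone, a short list of *anchor* formulas. Two models that are close on the anchors are close on every formula. Anchors play the role of spanners in linear bandits [2], with no linearity assumed.
2. In Section 4 we give an algorithm that samples only anchors. We prove that the number of formulas it tries and the number of observations it draws are of optimal order in the worst case, even among fully adaptive algorithms.
3. In Section 5 we find the exact count for the benchmark graph: $2M+2$ formulas are indispensable, and they suffice.

## 2 Formula Selection with a Limit on Measurements

**Problem Setting.** Let $\mathcal G$ be a known DAG in which $X$ is an ancestor of $Y$. Let $\mathcal C$ be a set of $n$ measurable non-descendants of $X$. Vertices outside $\mathcal C\cup\{X,Y\}$, including any mediators, are called *hidden*. A *formula* is a set $S\subseteq\mathcal C$ that satisfies the back-door criterion, meaning that it d-separates $X$ from $Y$ once the edges out of $X$ are deleted. We assume that a formula exists and write $k$ for the smallest size of one. The arms are
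$$\mathcal A_r:=\{S: S\text{ is a formula and }|S|\le k+r\}.$$
The integer $r\ge0$ is the number of spare measurements per unit. No bound is placed on $k$, and $\mathcal A_0$ can already have $2^{n/2}$ members.

**Models.** A model $P$ specifies, for each vertex $u$ and every value of its parents, a conditional density $p_u$ with respect to a fixed $\sigma$-finite measure. We call $p_u$ a *mechanism*. The law of $(S,X,Y)$ is denoted $P_S$. We use $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H$.

**Cost-Adjusted Variance.** Whenever variances are discussed, $X$ is binary, $|Y|\le1$, and $\kappa\le P(X=1\mid \mathrm{pa}(X))\le1-\kappa$ for some $\kappa\in(0,1/2]$. Put $e_x=P(X=x\mid S)$, and let $\mu_x$ and $v_x$ be the mean and variance of $Y$ given $X=x$ and $S$. The augmented inverse probability weighted estimator of the average treatment effect has asymptotic variance
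$$\sigma_S^2(P)=\mathbb E\left[\frac{v_0}{e_0}+\frac{v_1}{e_1}\right]+\mathrm{var}(\mu_1-\mu_0).$$
Given costs $0<c_S\le c_{\max}$, the loss of $S$ is $\ell_S(P):=c_S\sigma_S^2(P)$.

**Experimental Protocol.** As in [12], the investigator repeatedly chooses $S\in\mathcal A_r$ and receives an independent draw from $P_S$. A formula is $\epsilon$-optimal if its loss is within $\epsilon$ of the minimum over $\mathcal A_r$. An algorithm is $(\epsilon,\delta)$-PAC on a class $\mathcal M$ if, under every $P\in\mathcal M$, it stops almost surely and returns an $\epsilon$-optimal formula with probability at least $1-\delta$.

## 3 Extrapolating from Anchor Formulas

Adjustment sets correspond to cuts in a moral graph [17, 18], and minimum cuts form a lattice that can be read from a maximum flow [14]. We use a version of these ideas in which a cut divides the mechanisms of the model into two groups. Complete proofs are in the appendix.

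### 3.1 Lattices of Cuts

For $T\subseteq\mathcal C$, let $U_T$ consist of $T\cup\{Y\}$ and all its ancestors. For $v\in U_T\setminus\{X\}$, let $\Gamma_v$ consist of $v$ and its children in $U_T$. These are the vertices whose mechanisms involve $v$. Since $X$ is always recorded, we set $\Gamma_X=\{X\}$. Note that $\Gamma_Y=\{Y\}$.

**Definition 1.** *For $I\subseteq U_T$, let $\partial I$ be the set of $v$ such that $\Gamma_v$ meets both $I$ and $U_T\setminus I$. We call $I$ a $T$-cut if $X\in I$, $Y\notin I$ and $\partial I\subseteq\mathcal C$, and we put $S(I):=\partial I\cup T$. A lattice is a nonempty family $\mathcal L$ of $T$-cuts, for one fixed $T$, that is closed under union and intersection.*

**Lemma 1.** *There is a collection of at most $(3n+1)^r$ lattices such that the sets $S(I)$, with $I$ ranging over these lattices, are exactly the members of $\mathcal A_r$.*

A lattice has a smallest member $I_{\min}$ and a largest member $I_{\max}$. Partition $I_{\max}\setminus I_{\min}$ into *blocks*, placing two vertices in the same block when they belong to the same members. For a block $B$, let $L_B$ be the smallest member containing $B$, and let $R_B$ be the largest member disjoint from $B$.

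**Lemma 2.** *A lattice has at most $n$ blocks. For every block $B$, the sets $L_B\setminus B$ and $R_B\cup B$ are members. Any two nested members are joined by a chain of members that adds one block at a time.*

**Definition 2.** *The anchor list $\mathcal B(\mathcal L)$ consists of $S(I_{\min})$, $S(I_{\max})$ and, for each block $B$,*
$$S(L_B\setminus B),\quad S(L_B),\quad S(R_B),\quad S(R_B\cup B).$$
*Repetitions are kept. The list has at most $4n+2$ entries.*

Thus each block is observed just before and just after it crosses the cut, at the earliest and at the latest opportunity. The lattices of Lemma 1 are defined by implications between vertices, so their anchors can be computed by graph search.

### 3.2 An Extrapolation Inequality

**Theorem 1.** *For any two models $P,Q$ on $\mathcal G$, any lattice $\mathcal L$ and any $I\in\mathcal L$,*
$$\mathrm{TV}\big(P_{S(I)},Q_{S(I)}\big)\le\frac52\sum_{A\in\mathcal B(\mathcal L)}H(P_A,Q_A).$$

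The constant does not depend on the state spaces, the in-degrees, the number of hidden variables or the size of the formulas. No probability needs to be bounded away from zero. Combining the theorem with Lemma 1 gives an identification result.

**Corollary 1.** *There are at most $(4n+2)(3n+1)^r$ formulas in $\mathcal A_r$, chosen from the graph alone, whose laws determine $P_S$ for every $S\in\mathcal A_r$. In particular, they determine every asymptotic variance and the best formula.*

**Proof Outline.** Individual mechanisms are not identified, so we cannot argue that those of $P$ and $Q$ are close. We show instead that they can be exchanged. Transplant the mechanisms of one block $B$ from $Q$ into $P$. At any cut, the observed density is a product of one factor from each side. This is the rectangle property of two-party protocols, and the Pythagorean lemma of Bar-Yossef et al. [3] shows that the transplant is barely visible at $L_B$ and $R_B$. By data processing, it is then barely visible at every cut of the lattice. Finally, we transplant all the blocks in an order for which these errors add. □

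### 3.3 Confidence Sequences for All Formulas

**Lemma 3.** *With $\Lambda:=36c_{\max}/\kappa^2$, we have $|\ell_S(P)-\ell_S(Q)|\le\Lambda\,\mathrm{TV}(P_S,Q_S)$.*

Let $\mathcal B$ be the concatenation of the anchor lists of the lattices in Lemma 1. Theorem 1, Lemma 3 and the triangle inequality turn any density estimators for the anchors into confidence sequences for all the losses.

**Corollary 2.** *Suppose that, with probability at least $1-\delta$, estimates $\hat P_{A,t}$ satisfy $H(\hat P_{A,t},P_A)\le u_t$ for all $A\in\mathcal B$ and all $t$. Let $Q_t$ be any model on $\mathcal G$ that meets the conditions of Section 2 and whose anchor laws are within $u_t$ of the estimates. On the same event,*
$$|\ell_S(Q_t)-\ell_S(P)|\le5\Lambda(4n+2)\,u_t\qquad\text{for all }S\in\mathcal A_r\text{ and all }t.$$

When the recorded variables take finitely many values, empirical distributions give $u_t\to0$. Sampling the anchors alone is then enough for an $(\epsilon,\delta)$-PAC algorithm, with no further restriction on the model.

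## 4 The Anchor Algorithm and Matching Lower Bounds

To separate the cost of exploring many formulas from the cost of fitting a complex model, we state sample complexities for a finite class $\mathcal M$ containing $P$. Let $\Delta$ be the gap between the two smallest losses under $P$, and put
$$b:=\log\frac{|\mathcal M|}{\delta},\qquad \beta_t:=\frac52\Lambda\sqrt{\frac{2(4n+2)b}{t}}.$$

> **Algorithm 1** Anchor Sampling
>
> **Input** $\epsilon>0$, $\delta>0$, $\mathcal G$, $\mathcal M$, costs
>
> **for** $t=1,2,\dots$ **do**
> 1. Draw one observation for each entry of $\mathcal B$.
> 2. Let $Q_t\in\mathcal M$ maximize the likelihood of all the observations.
> 3. Let $\hat S$ minimize $\ell_S(Q_t)$ over $\mathcal A_r$.
> 4. If $\ell_{\hat S}(Q_t)+2\beta_t\le\ell_S(Q_t)+\epsilon$ for all $S\ne\hat S$, **return** $\hat S$.

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-PAC on $\mathcal M$ and samples at most $(4n+2)(3n+1)^r$ distinct formulas. With probability at least $1-\delta$, its number of observations is at most*
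$$(4n+2)(3n+1)^r\left\lceil\frac{200\Lambda^2(4n+2)}{(\epsilon\vee\Delta)^2}\log\frac{|\mathcal M|}{\delta}\right\rceil.$$

The algorithm fixes its sampling proportions in advance. The next theorem shows that adapting them cannot improve either worst-case order.

**Theorem 3.** *Let $r\ge0$, and let $M\ge\max\{8,r\}$ be a power of two. There is a DAG with $n=(2r+3)M$ measurable covariates, and there are additive costs with $c_S\in[1/4,3/2]$, for which the following hold with $\kappa=1/2$.*

*(a) There is a finite class on which every $(\epsilon,\delta)$-PAC algorithm with $\epsilon<0.4/M$ samples, in expectation under some model of the class, at least*
$$(1-\delta)M\binom Mr-1\quad\text{distinct formulas.}$$

*(b) For every $0<\epsilon\le0.01$, there is a class of at most $M^{r+2}$ models on which every $(\epsilon,\delta)$-PAC algorithm draws, in expectation under some model of the class, at least*
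$$\frac{M^2}{1632\,\epsilon^2}\binom Mr\log\frac1{4\delta}\quad\text{observations.}$$

For fixed $r$, part (a) matches the order $n^{r+1}$ in Theorem 2. Part (b) matches the order $n^{r+2}\epsilon^{-2}\log(|\mathcal M|/\delta)$ whenever $\delta\le1/M$.

Part (b) also shows that the sum in Theorem 1 cannot be replaced by a constant times $(\sum_AH^2)^{1/2}$, the form that holds when parent sets are observed [4]. That replacement would remove a factor $n$ from Theorem 2 and contradict the lower bound.

## 5 The Benchmark Graph

Consider the graph of [12] with $M\ge3$ back-door paths $X\leftarrow V_i\to Z_i\to Y$ and a directed path from $X$ to $Y$. Its minimum-size formulas are
$$S_A=\{Z_i:i\in A\}\cup\{V_i:i\notin A\},\qquad A\subseteq[M].$$

**Proposition 1.** *The laws of a subcollection of $\mathcal A_0$ determine all $2^M$ asymptotic variances, in every model, if and only if the subcollection contains the $2M+2$ formulas $S_A$ with $|A|\in\{0,1,M-1,M\}$.*

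The experiment in [12] has three back-door paths, the largest number for which every adjustment formula is indispensable. With twenty paths, 42 formulas determine all 1,048,576.

## 6 Discussion

The exponent in the worst-case cost of choosing an adjustment formula is set by the number $r$ of spare measurements. It does not depend on the size of the formulas. Some limit on $r$ is needed for a polynomial bound, since Theorem 3(a) with $r=M/2$ forces $2^{\Omega(\sqrt n)}$ formulas to be tried.

Our results have limitations. Unlike [12], we need the graph and a fitted model that respects it, and we treat only adjustment formulas. A front-door formula would have to be sampled separately. The anchors do not remove the difficulty of estimating a high-dimensional law, which enters through $u_t$ or $\log|\mathcal M|$. We also make no claim that steps 2–4 of Algorithm 1 can be carried out efficiently. Finally, Theorem 3 is a worst case over graphs, and the exact number of indispensable formulas in a general graph remains open.

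## References

[1] J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[4] C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

[5] L. Gresele et al. Causal inference through the structural causal marginal problem. *ICML*, 2022.

[6] S. Gupta, Z. C. Lipton, and D. Childers. Efficient online estimation of causal effects by deciding what to observe. *NeurIPS*, 2021.

[7] L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B*, 2022.

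[8] D. Janzing. Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206, 2018.

[9] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[10] J. Kim, Y. D. Youn, S. Yoo, S. Cho, and S. Lee. Uniformly optimal nonparametric adjustment: A complete graphical characterization. arXiv:2612.33308, 2026.

[11] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

[12] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. *NeurIPS*, 2021.

[13] L. Mareis and M. Drton. Cost-aware optimized front-door experimental design. arXiv:2603.22024, 2026.

[14] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 1980.

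[15] A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 2020.

[16] J. Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS*, 2021.

[17] E. Smucler and A. Rotnitzky. A note on efficient minimum cost adjustment sets in causal graphical models. arXiv:2201.02037, 2022.

[18] E. Smucler, F. Sapienza, and A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*, 2022.

[19] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## Appendix

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** *Step 1: cuts and formulas.* Let $\mathcal H_T$ be the graph on $U_T$ that joins $v$ and $v'$ when $\Gamma_v\cap\Gamma_{v'}\ne\emptyset$. It is the moral graph of $\mathcal G[U_T]$ with the edges out of $X$ deleted. By the moralization criterion [11], $S$ is a formula exactly when it separates $X$ from $Y$ in $\mathcal H_S$.

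We claim that $S\subseteq\mathcal C\cap U_T$ separates $X$ from $Y$ in $\mathcal H_T$ exactly when $S\supseteq\partial I$ for some $T$-cut $I$.

- Suppose $S\supseteq\partial I$. Along a path from $X$ that avoids $S$, every $\Gamma_v$ lies inside $I$, by induction. The path therefore cannot reach $Y$.
- Suppose $S$ separates. Let $I$ be the union of the sets $\Gamma_v$ over the component of $X$ in $\mathcal H_T-S$. Any $v\notin S$ whose $\Gamma_v$ meets $I$ lies in that component. Hence $\partial I\subseteq S$ and $Y\notin I$.

Since $\mathcal H_{S(I)}$ is a subgraph of $\mathcal H_T$, every $S(I)$ is a formula.

*Step 2: a flow.* The graph $\mathcal H_\emptyset$ is a subgraph of every $\mathcal H_S$. So $k$ is the least size of a subset of $\mathcal C$ that separates $X$ from $Y$ in $\mathcal H_\emptyset$. By the max-flow min-cut theorem, $\mathcal H_\emptyset$ contains $k$ simple paths from $X$ to $Y$, no two of which share a vertex of $\mathcal C$.

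On each such path $X=v_0,\dots,v_p=Y$, choose $u_i\in\Gamma_{v_{i-1}}\cap\Gamma_{v_i}$ in $U_\emptyset$. Then $u_1=X$ and $u_p=Y$. If $v=v_i\in\mathcal C$, set $(a_v,b_v)=(u_i,u_{i+1})$. For every other vertex, set $a_v=b_v=v$. Define
$$g_v(I)=1_I(a_v)-1_I(b_v).$$
A $T$-cut does not split $\Gamma_v$ when $v$ is hidden. Telescoping along the paths therefore gives
$$\sum_{v\in U_T}g_v(I)=k\qquad\text{for every }T\text{ and every }T\text{-cut }I.\tag{1}$$
Call $v$ *tight* for $I$ if $1_I(a_v)\ge1_I(u)\ge1_I(b_v)$ for all $u\in\Gamma_v$. This is equivalent to $g_v(I)=1\{v\in\partial I\}$. Tightness is preserved by unions and intersections.

*Step 3: the cover.* Let $S\in\mathcal A_r$, and take an $S$-cut $I$ with $\partial I\subseteq S$. Put $T=\{v\in S:g_v(I)\le0\}$. As $g_v(I)=0$ outside $S$, equation (1) gives $k\le|S|-|T|$, so $|T|\le r$. The vertices of $S\setminus T$ lie on the paths and in $\partial I$. Hence $U_S=U_T$, we have $S=\partial I\cup T$, and every $v\notin T$ is tight for $I$.

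Let $\mathcal L$ consist of the sets $I'\subseteq U_T$ such that:

- $X\in I'$ and $Y\notin I'$;
- every $v\in U_T\setminus T$ is tight for $I'$;
- $I'$ agrees with $I$ on $a_v$ and $b_v$ for every $v\in T$.

A tight hidden vertex is not in $\partial I'$, so $\mathcal L$ is a lattice of $T$-cuts. It contains $I$. By (1), each member satisfies
$$|S(I')|=|T|+\sum_{v\notin T}g_v(I')=|T|+k-\sum_{v\in T}g_v(I)=|S|,$$
so $S(I')\in\mathcal A_r$. The lattice is specified by $T$ and, for each $v\in T$, one of three possible values of $(1_I(a_v),1_I(b_v))$. There are at most $\sum_{j\le r}3^j\binom nj\le(3n+1)^r$ such specifications. □

**Proof of Lemma 2.** From a hidden vertex of $U_T$, follow a directed path toward $T\cup\{Y\}$ until it first meets $\mathcal C\cup\{X,Y\}$. Every cut keeps this segment on one side. Since $X$ and $Y$ belong to no block, each block contains a vertex of $\mathcal C$. So there are at most $n$ blocks.

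Let $u\in L_B\setminus B$. Every member containing $B$ contains $u$. As $u\notin B$, some member contains $u$ and avoids $B$, so $u\in R_B$. Thus $L_B\setminus B=L_B\cap R_B$ and $R_B\cup B=L_B\cup R_B$, and both are members.

Given members $I\subsetneq I'$, choose a block $B\subseteq I'\setminus I$ whose $L_B$ is minimal under inclusion. Any other block $B'\subseteq L_B$ lies in $I'$ and has $L_{B'}\subseteq L_B\setminus B$. By minimality, $B'\subseteq I$. Hence $I\cup B=I\cup L_B$ is a member, and iterating gives the chain. □

### B Proof of Theorem 1

**Lemma 4.** *Let $F,F',G,G'\ge0$ be functions such that $FG$, $F'G$, $FG'$ and $F'G'$ are probability densities. Put $\omega=\mathrm{TV}(FG,F'G)+\mathrm{TV}(FG,FG')$. Then:*

*(a) $\mathrm{TV}(FG',F'G')\le\omega$;*

*(b) $\mathrm{TV}(FG,F'G')\le\omega$;*

*(c) any two of the four densities that share a factor are within total variation $\sqrt2\,H(FG,F'G')$ of each other.*

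*Proof.* Let $f=(1-F'/F)_+$ and $g=(1-G'/G)_+$, each set to zero where its denominator vanishes. Then $\omega=\int FG\,(f+g)$.

For (a), since $0\le f\le1$,
$$\mathrm{TV}(FG',F'G')=\int FG'f\le\int FGf+\mathrm{TV}(FG,FG')=\omega.$$
Part (b) follows from $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$.

Part (c) is the argument of [3]. By the inequality of arithmetic and geometric means,
$$H^2(FG,F'G)+H^2(FG',F'G')=4-2\int\sqrt{FF'}\,(G+G')\le2H^2(FG,F'G').$$
Now use $\mathrm{TV}\le H$, and exchange the roles of $F$ and $G$ for the other two pairs. □

**Hybrid models.** Fix the lattice and write $U=U_T$. This set is ancestral, so vertices outside it can be ignored. For $J\subseteq U$, let $P^J$ use the mechanisms of $Q$ on $J$ and those of $P$ elsewhere. Each $P^J$ is a model, with $P^\emptyset=P$ and $P^U=Q$. For $I\in\mathcal L$, write
$$W_I=S(I)\cup\{X,Y\},\qquad d_I(J,J')=\mathrm{TV}\big(P^J_{S(I)},P^{J'}_{S(I)}\big),\qquad h_I=H\big(P_{S(I)},Q_{S(I)}\big).$$

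A variable outside $W_I$ appears only in mechanisms on its own side of $I$. By Tonelli's theorem, the density of $W_I$ under $P^J$ is therefore $F_I^{J\cap I}G_I^{J\setminus I}$. Here $F_I$ is the product of the mechanisms in $I$, integrated over $I\setminus W_I$. The factor $G_I$ is defined in the same way from $U\setminus I$. Superscripts record which mechanisms come from $Q$.

**Step 1: data processing.** For members $I\subseteq I'$,
$$d_{I'}(J,J')\le d_I(J,J')\quad\text{if }J\triangle J'\subseteq I,\tag{2}$$
$$d_I(J,J')\le d_{I'}(J,J')\quad\text{if }J\triangle J'\subseteq U\setminus I'.\tag{3}$$

To prove (2), integrate out only $I\setminus W_I$. The remaining variables include $W_{I'}$. Their two densities are $Fg$ and $F'g$, where $F$ and $F'$ are functions of $W_I$ and $g$ is the common product of the mechanisms outside $I$. Integrating $g$ over the remaining variables outside $W_I$ shows that $\frac12\int|F-F'|\,g=d_I(J,J')$. Marginalizing to $W_{I'}$ cannot increase this distance. The proof of (3) is symmetric.

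**Step 2: transplanting one block.** Let $I$ and $I'=I\cup B$ be members, where $B$ is a block disjoint from $I$. Integrate out $I\setminus W_I$ and $(U\setminus I')\setminus W_{I'}$. The remaining variables include both $W_I$ and $W_{I'}$. With $q_B=\prod_{u\in B}q_u$, their densities are
$$F_I^{I}\,q_B\,G_{I'}^{U\setminus I'}\ \text{ under }Q,\qquad F_I^{\emptyset}\,q_B\,G_{I'}^{\emptyset}\ \text{ under }P^B.$$
The two mixed products are the densities under $P^{U\setminus I}$ and $P^{I'}$. Apply Lemma 4(b) with $Q$ as the base density, and evaluate the two terms of $\omega$ as in Step 1. The distance between the displayed densities is then at most
$$d_I(U,U\setminus I)+d_{I'}(U,I')\le\sqrt2\,(h_I+h_{I'}),$$
where the last step is Lemma 4(c). Passing from $Q$ to $P$ by the triangle inequality gives
$$\max\{d_I(B,\emptyset),\,d_{I'}(B,\emptyset)\}\le(1+\sqrt2)(h_I+h_{I'}).\tag{4}$$

Define
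$$\alpha_B=\tfrac52\big(h_{L_B\setminus B}+h_{L_B}\big),\qquad \alpha'_B=\tfrac52\big(h_{R_B}+h_{R_B\cup B}\big).$$
Every member containing $B$ contains $L_B$, and every member avoiding $B$ is contained in $R_B$. So (2), (3) and (4) give, for all $I\in\mathcal L$,
$$d_I(B,\emptyset)\le\alpha_B\ \text{ if }B\subseteq I,\qquad d_I(B,\emptyset)\le\alpha'_B\ \text{ if }B\cap I=\emptyset.\tag{5}$$

**Step 3: adding the errors.** Put $x(I)=d_I(I,\emptyset)$ and $y(I)=d_I(U\setminus I,\emptyset)$. For $I'=I\cup B$ as in Step 2,
$$\begin{aligned}
x(I')&\le d_{I'}(I\cup B,B)+d_{I'}(B,\emptyset)\\
&\le d_I(I\cup B,B)+\alpha_B&&\text{by (2) and (5)}\\
&\le x(I)+d_I(B,\emptyset)+\alpha_B&&\text{by Lemma 4(a) with }F_I^\emptyset,F_I^I,G_I^\emptyset,G_I^B\\
&\le x(I)+\alpha'_B+\alpha_B&&\text{by (5).}
\end{aligned}$$
In the same way, using (3) and then Lemma 4(a) at $I'$,
$$y(I)\le d_{I'}\big((U\setminus I')\cup B,B\big)+\alpha'_B\le y(I')+\alpha_B+\alpha'_B.$$

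Now fix any $I\in\mathcal L$. Sum the first recursion along a chain from $I_{\min}$ to $I$, and the second along a chain from $I$ to $I_{\max}$. Each block is used exactly once. By Lemma 4(b) and then Lemma 4(c),
$$d_I(U,\emptyset)\le x(I)+y(I)\le\sqrt2\,h_{I_{\min}}+\sqrt2\,h_{I_{\max}}+\sum_B(\alpha_B+\alpha'_B).$$
This is at most the bound in the theorem. □

### C Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Since $S$ contains no descendant of $X$, we have $e_x\ge\kappa$ under $P_S$ and $Q_S$, and hence under every mixture $(1-s)P_S+sQ_S$. The functional $\sigma^2$ is continuous along this segment. For $0<s<1$, direct differentiation gives the derivative $\int\varphi\,d(Q_S-P_S)$, where
$$\varphi=\sum_x\frac{2v_x}{e_x}+\frac{(Y-\mu_X)^2-2v_X}{e_X^2}+m^2+\frac{2m(2X-1)(Y-\mu_X)}{e_X}.$$
Here $m=\mu_1-\mu_0-\mathbb E[\mu_1-\mu_0]$, and all quantities are evaluated at the mixture. We have $v_x\le1$, $|Y-\mu_X|\le2$ and $|m|\le4$. Therefore
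$$|\varphi|\le\frac4\kappa+\frac4{\kappa^2}+16+\frac{16}\kappa\le\frac{18}{\kappa^2}.$$
This bound also justifies differentiating under the integral. The derivative is at most $36\kappa^{-2}\,\mathrm{TV}(P_S,Q_S)$ in absolute value, and integrating over $s$ proves the lemma. □

**Proof of Theorem 2.** We use the standard square-root likelihood argument (see, e.g., [19]) in time-uniform form. Let $\mathrm{Lik}_t$ be the likelihood after $t$ rounds, and put $\Sigma(Q)=\sum_{A\in\mathcal B}H^2(P_A,Q_A)$. Since $\int\sqrt{pq}=1-H^2/2\le e^{-H^2/2}$, the process
$$\sqrt{\mathrm{Lik}_t(Q)/\mathrm{Lik}_t(P)}\;e^{t\Sigma(Q)/2}$$
is a nonnegative supermartingale that starts at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays below $e^b$ for all $t$ and all $Q\in\mathcal M$. Work on this event.

As $\mathrm{Lik}_t(Q_t)\ge\mathrm{Lik}_t(P)$, we have $\Sigma(Q_t)\le2b/t$. Apply Theorem 1 to a lattice that represents $S$, then the Cauchy–Schwarz inequality and Lemma 3. This gives
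$$|\ell_S(Q_t)-\ell_S(P)|\le\beta_t\qquad\text{for all }S\in\mathcal A_r\text{ and all }t.$$
The stopping rule then implies that $\hat S$ is $\epsilon$-optimal.

The algorithm always stops once $2\beta_t\le\epsilon$. On our event it also stops once $4\beta_t\le\Delta$, because the best formula then leads by at least $2\beta_t$ under $Q_t$. Finally, $4\beta_t\le\epsilon\vee\Delta$ as soon as $t\ge200\Lambda^2(4n+2)b/(\epsilon\vee\Delta)^2$, and each round draws at most $(4n+2)(3n+1)^r$ observations. □

### D Proof of Theorem 3

**The graph.** There is one hidden vertex $\Theta$. For each $i\in[M]$ there are two groups $Z_i=\{Z_{i0},\dots,Z_{ir}\}$ and $V_i=\{V_{i0},\dots,V_{ir}\}$, and one further covariate $E_i$. For all indices, the edges are
$$X\to Y,\quad\Theta\to Y,\quad\Theta\to E_i,\quad\Theta\to Z_{ij},\quad Z_{ij}\to V_{ij'},\quad V_{ij}\to X,\quad V_{ij}\to V_{i0}\ \ (j\ge1).$$

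A set is a formula exactly when, for each $i$, it contains all of $Z_i$ or all of $V_i$. If it contains neither, some path $X\leftarrow V_{ij'}\leftarrow Z_{ij}\leftarrow\Theta\to Y$ is open. Conversely, every back-door path has, for some $i$, a non-collider in $V_i$ and a non-collider in $Z_i$.

Thus $k=(r+1)M$, and a member of $\mathcal A_r$ contains exactly one complete group for each $i$. For $A\subseteq[M]$ and an $r$-subset $D\subseteq[M]$, let $(A,D)$ denote the formula made of $V_i$ for $i\in A$, $Z_i$ for $i\notin A$, and $E_j$ for $j\in D$.

Each $V_{ij}$ costs $1/(4k)$, each $Z_{ij}$ costs $3/(4k)$, and the $E_j$ are free. Then $1/4\le c_S\le3/2$ on $\mathcal A_r$, and $4c_{(A,D)}=3-2|A|/M$.

**The models.** The construction uses parity secret sharing. To *share* a sign among several recipients is to give them signs that are uniform subject to having that product.

Let $\theta$ be a uniform sign, and let $X$ be an independent fair coin. Let $Y$ be $\theta$ times an independent sign of mean $\sqrt{0.8}$. Fix $\rho\in(0,1]$ and a family $\mathcal F$ of subsets of $[M]$. A *label* is a pair $\lambda=(F,D)$ with $F\in\mathcal F$ and $|D|=r$. Each label has a parameter $\gamma_\lambda\in[0,1]$. Given $\theta$, do the following independently for each label.

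1. Multiply $\theta$ by an independent sign of mean $\rho$.
2. Share the result among auxiliary signs $z_1,\dots,z_M$ and the covariates $E_j$, $j\in D$.
3. Share each $z_i$ among the group $Z_i$.
4. Share $z_i\zeta_i$ among the group $V_i$, where $\zeta_i$ is an independent sign of mean $\gamma_\lambda1\{i\in F\}$.

Each covariate is the vector of the signs it receives. This defines a model on the graph. Steps 1–3 are drawn inside $\Theta$. In step 4, the members $V_{i1},\dots,V_{ir}$ receive fresh signs and $V_{i0}$ completes the product.

Say that $S$ *sees* $\lambda=(F,D)$ if $S=(A,D)$ with $A\subseteq F$. If $S$ does not see $\lambda$, its signs for that label are uniform and independent of $\theta$ and of the other labels. If $S$ sees $\lambda$, they are uniform given their product $\pi_\lambda$. In that case $\theta\pi_\lambda$ has mean $\rho\gamma_\lambda^{|A|}$, with $0^0=1$, and is independent of $\theta$ and of the other labels.

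Since $\sigma_S^2=4\,\mathbb E\,\mathrm{var}(Y\mid S)$, a formula that sees no label has loss at least $1$. In general,
$$\ell_{(A,D)}=\big(3-2|A|/M\big)(1-0.8R),\qquad R:=\mathbb E\big[\mathbb E[\theta\mid S]^2\big]\le1.\tag{6}$$
If exactly one label $\lambda$ is seen, then $R=\rho^2\gamma_\lambda^{2|A|}$.

**Part (a).** Let $\mathcal F$ be the singletons and take $\rho=1$. In $P^0$, all the parameters $\gamma$ are zero. The model $P^\lambda$ changes $\gamma_\lambda$ to one. Identify the label $\lambda=(\{i\},D)$ with the formula of the same name. Then $P^0$ and $P^\lambda$ agree on every formula except $\lambda$.

Under $P^\lambda$, formula $\lambda$ has loss $0.6-0.4/M$. The formulas $(\emptyset,D')$ have loss $0.6$, and all others have loss at least $1$. So the algorithm must return $\lambda$ with probability at least $1-\delta$.

Its runs under $P^0$ and $P^\lambda$ can be coupled to coincide until $\lambda$ is first sampled. Hence
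$$1-\delta\le P^0(\lambda\text{ is sampled})+P^0(\lambda\text{ is returned}).$$
Summing over the $M\binom Mr$ labels proves (a).

**Part (b).** Identify $[M]$ with a vector space over $\mathbb F_2$, and let $\mathcal F$ be its affine subspaces of codimension two. There are $\frac23(M-1)(M-2)$ of them. Each has $M/4$ points, and two distinct ones share at most $M/8$ points. If a nonempty set $A$ has an affine hull of size $h$, then
$$|\{F\in\mathcal F:A\subseteq F\}|=\frac{(M/h-1)(M/h-2)}6\le\frac{M^2}{6|A|^2}.\tag{7}$$
Take $\rho^2=0.99$. In $P^0$, all the parameters $\gamma$ equal $(1-\epsilon)^{4/M}$. The model $P^\lambda$ changes $\gamma_\lambda$ to one. For a formula that sees a label, put $u=4|A|/M\in[0,1]$.

*The answer identifies the label.* Under $P^\lambda$, equation (6) gives the following.

- Formula $\lambda$ has loss $2.5\times0.208=0.52$.
- A formula that sees no label has loss at least $1$.
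- A formula that sees two or more labels has $|A|\le M/8$, so its loss is at least $2.75\times0.2=0.55$.
- A formula that sees a single label other than $\lambda$ has $R=0.99(1-\epsilon)^{2u}\le0.99(1-\epsilon u)$. Its loss is at least
$$\big(2.5+\tfrac{1-u}2\big)(0.208+0.792\,\epsilon u)\ge0.52+0.104(1-u)+1.98\,\epsilon u>0.52+\epsilon.$$

So every $\epsilon$-optimal formula sees $\lambda$ and no other label. Let $O_\lambda$ be the event that such a formula is returned. These events are disjoint, and $P^\lambda(O_\lambda)\ge1-\delta$.

*Each observation carries little information.* The laws $P_S^0$ and $P_S^\lambda$ coincide unless $S$ sees $\lambda$. If it does, they differ only through the law of $\theta\pi_\lambda$. Bounding the KL divergence by the $\chi^2$ divergence, and using $1-(1-\epsilon)^u\le u\epsilon/(1-\epsilon)$, gives
$$\mathrm{KL}(P_S^0\Vert P_S^\lambda)\le\frac{\rho^2\big(1-(1-\epsilon)^u\big)^2}{1-\rho^2}\le102\,u^2\epsilon^2.$$
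By (7), for every formula $S$,
$$\sum_\lambda\mathrm{KL}(P_S^0\Vert P_S^\lambda)\le272\,\epsilon^2.\tag{8}$$

*Change of measure.* Let $N_S$ be the number of draws from $S$, and let $\mathrm{kl}$ denote binary relative entropy. For mutually absolutely continuous arm laws, an almost surely finite stopping time and an event $O$ determined by that time, [9, Lemma 1] states that
$$\sum_S\mathbb E^0[N_S]\,\mathrm{KL}(P_S^0\Vert P_S^\lambda)\ge\mathrm{kl}\big(P^0(O),P^\lambda(O)\big).$$
All labels but at most one have $P^0(O_\lambda)\le1/2$. For these, the right side with $O=O_\lambda$ is at least $\frac12\log\frac1{4\delta}$, because $\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2$. Since $M\ge8$, there are at least $\frac13M^2\binom Mr$ such labels. Summing over them and using (8) gives
$$272\,\epsilon^2\sum_S\mathbb E^0[N_S]\ge\frac{M^2}6\binom Mr\log\frac1{4\delta},$$
which is (b). □

### E Proof of Proposition 1

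*Sufficiency.* Take the lattice of $\emptyset$-cuts that consist of $X$ and, for each $i$, one of $\emptyset$, $\{V_i\}$ and $\{V_i,Z_i\}$. Here $S(I)=S_A$ with $A=\{i:Z_i\in I\}$. The blocks are the singletons $\{V_i\}$ and $\{Z_i\}$.

The cuts $I_{\min}$, $L_B\setminus B$ and $L_B$ give $A=\emptyset$ or $A=\{i\}$. The cuts $I_{\max}$, $R_B$ and $R_B\cup B$ give $A=[M]$ or $A=[M]\setminus\{i\}$. Theorem 1 now applies.

*Necessity.* For each listed formula, we give two models that differ in its variance and agree on the law of every other formula. Start from the model in which $X$ is a fair coin and $Y$ and all the covariates are independent uniform signs. Every variance equals $4$.

1. Set $P(X=1\mid V)=\frac12+\frac14\prod_jV_j$. Only the law of $S_\emptyset$ changes, and its variance becomes $16/3$.
2. In the model of item 1, also set $Z_i=V_i$. Only the law of $S_{\{i\}}$ changes, and its variance becomes $16/3$.
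3. In the starting model, set $\mathbb E[Y\mid Z]=\frac12\prod_jZ_j$. Only the law of $S_{[M]}$ changes, and its variance becomes $3$.
4. In the model of item 3, also set $Z_i=V_i$. Only the law of $S_{[M]\setminus\{i\}}$ changes, and its variance becomes $3$.

To verify these claims, note that every formula records $M$ independent uniform signs in all these models. Given those signs, the relevant product has mean zero unless all its factors are known. □
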